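\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{xspace}
\usepackage[bookmarks=true]{hyperref}

\newcommand{\mtm}{\emph{multi-to-multi}\xspace}
\newcommand{\mts}{\emph{multi-to-single}\xspace}
\newcommand{\mtsr}{\emph{multi-to-single-restricted}\xspace}
\newcommand{\sts}{\emph{single-to-single}\xspace}
\newcommand{\pspace}{\textsc{pspace}\xspace}
\newcommand{\np}{\textsc{np}\xspace}
\newcommand{\W}{\mathcal{W}}
\newcommand{\qt}{\tfrac14}
\newcommand{\hf}{\tfrac12}
\newcommand{\tq}{\tfrac34}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A short proof of the hardness of unlabeled\\
  motion planning for unit squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
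\maketitle

\begin{abstract}
  Solovey and Halperin proved that four variants of unlabeled motion
  planning are PSPACE-hard for unit-square robots that translate among
  polygonal obstacles, and that the labeled problem is PSPACE-hard
  too. We give a short proof of all five statements by a single
  reduction. Our workspace resembles a pin-tumbler lock: it has one
  vertical shaft for every variable of a Boolean formula, and every
  clause cuts one window in each wall. The formula need not be planar,
  so we use neither constraint logic nor graph drawing, and there are
  no logic gadgets to inspect. The only result that we import is the
  PSPACE-hardness of deciding whether two solutions of a CNF formula
  are connected by single flips. As in the original proof, the
  workspace has holes and the robots may touch.
\end{abstract}

\section{Introduction}\label{sec:intro}
When the robots of a fleet are all alike, it rarely matters which of
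them is sent to which destination. This leads to \emph{unlabeled}
multi-robot motion planning, where a set of target positions has to be
filled and any robot may fill any target. In the \emph{labeled}
problem, by contrast, every robot comes with a target of its own.
Dropping the labels might be expected to make planning easy, but
Solovey and Halperin~\cite{sh16} showed that it remains \pspace-hard,
already for unit squares among polygonal obstacles. Our purpose is to
give a proof of their theorem that is short and can be checked in full
from explicit coordinates.

\subsection{Related work}
The first hardness results concern labeled robots of several shapes.
Hopcroft et al.~\cite{hss84} proved \pspace-hardness for rectangles in
a rectangular box, and Spirakis and Yap~\cite{sy84} proved
\np-hardness for discs of different radii. Hearn and
Demaine~\cite{hd05} introduced \emph{nondeterministic constraint
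  logic} (NCL), showed by means of a crossover construction that it is
\pspace-complete on planar graphs, and deduced hardness for dominoes.

For the unlabeled problem, Adler et al.~\cite{abhs15} gave an
efficient algorithm for unit discs in a simple polygon when the start
and target positions are well separated. The hardness proof of Solovey
and Halperin~\cite{sh16} starts from three decision problems of planar
NCL. It draws the constraint graph on a grid and substitutes
\textsc{and}, \textsc{or} and connector gadgets for its vertices. One
then has to examine the gadgets, the ways in which they can be joined,
and the simultaneous motions of their robots. Planar NCL also underlies
later results on discs of two sizes~\cite{bhkls21} and on $1\times1$
Rush Hour with fixed blocks~\cite{bcd21}. Recently, Zhang et
al.~\cite{zky26} combined planar token sliding with orthogonal graph
drawing to prove hardness for discs that move along the edges of an
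embedded graph.

The work closest to ours is that of Abrahamsen et al.~\cite{abb25},
who showed that moving unit squares between two given placements is
\pspace-hard even in a \emph{simple} polygon. They pass from planar
NCL to monotone planar 3-SAT, and realize the formula with variable
components, \textsc{push} gadgets and \textsc{or} gadgets, building on
a packing construction of Abrahamsen and Stade~\cite{as24}. We borrow
three ideas from these two papers. A counting argument ties each
square to a fixed reference location; rows and columns of squares can
cross without disturbing each other; and the positive and negative
clauses of a monotone formula are put on opposite sides of the
variables.

\subsection{Contribution}
We reprove the theorem of~\cite{sh16} for all four of its variants
(Theorem~\ref{thm:main}), together with its labeled counterpart
(Theorem~\ref{thm:labeled}). The statements are known, and our
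contribution is the proof. Table~\ref{tbl:compare} compares it with
the earlier ones. We do not recover the simple-polygon result
of~\cite{abb25}.

The reduction rests on one mechanism. A variable is a vertical stack of
robots that can be raised or lowered by half a unit. A clause is a
horizontal chain of robots that runs through \emph{all} the stacks and
is half a unit too long for the room it has. At each variable of the
clause the chain steps up or down by one row. If a seam of that stack
is level with the step, then the two parts of the chain can slide past
each other, as at the shear line of a lock, and the excess length is
absorbed. At the other stacks the chain simply goes straight on.

Thus a clause of any size, and all of its crossings, are described by
one sequence of window heights. Planarity is not needed and no wires
have to be routed. The analysis applies to every placement of the
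robots and to every continuous motion, which lets one argument serve
all the variants. The workspace is a connected rectilinear polygon
with holes, and it has no point obstacles.

Section~\ref{sec:prel} defines the problems. Section~\ref{sec:sat}
prepares the Boolean problem from which we reduce, and
Section~\ref{sec:proof} contains the reduction.

\begin{table*}
  \footnotesize
  \centering
  \begin{tabular}{|c||c|c|c|c|}
    \hline
    Proof & Source problem & Layout & Building blocks & Workspace\\
    \hline\hline
    Solovey, Halperin~\cite{sh16} & planar NCL & grid embedding
      & \textsc{and}, \textsc{or}, connector gadgets & with holes\\
    \hline
    Abrahamsen et al.~\cite{abb25} & planar NCL, via planar 3-SAT
      & segment representation
      & variable, \textsc{push}, \textsc{or} gadgets & simple polygon\\
    \hline
    \textbf{this paper} & CNF, no planarity & clause--variable matrix
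      & shafts and windows & with holes\\
    \hline
  \end{tabular}
  \caption{Proofs of \pspace-hardness for unlabeled unit squares.}
  \label{tbl:compare}
\end{table*}

\section{Preliminaries}\label{sec:prel}
The \emph{workspace} $\W$ is a closed polygonal region of the plane,
whose complement forms the obstacles. A \emph{robot} is an open
axis-parallel unit square, and its \emph{configuration} is its center.
Hence robots may touch the obstacles and one another, as they do in the
construction of~\cite{sh16}. Every instance specifies $\W$ and the
number $m$ of robots.

\begin{definition}
  A \emph{multi-configuration} is a set of $m$ configurations. It is
  \emph{free} if the corresponding robots lie in $\W$ and are pairwise
  disjoint.
\end{definition}

\begin{definition}
  A \emph{motion} consists of $m$ continuous paths
  $\pi_1,\ldots,\pi_m:[0,1]\to\mathbb{R}^2$ such that
  $\{\pi_1(\tau),\ldots,\pi_m(\tau)\}$ is a free multi-configuration
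  for every $\tau$. We write $S\equiv T$ if some motion starts at $S$
  and ends at $T$.
\end{definition}

The four problems of~\cite{sh16} are as follows, where $S,T$ denote
free multi-configurations and $s,t$ denote configurations.
\begin{enumerate}
\item \mtm: given $S$ and $T$, decide whether $S\equiv T$.
\item \mts: given $S$ and $t$, decide whether $S\equiv T$ for some $T$
  that contains $t$.
\item \mtsr: given $S$, $s\in S$ and $t$, decide whether some motion
  that starts at $S$ takes the robot at $s$ to $t$.
\item \sts: given $s$ and $t$, decide whether $S\equiv T$ for some $S$
  that contains $s$ and some $T$ that contains $t$.
\end{enumerate}
The \emph{labeled} problem is \mtm with a prescribed target in $T$ for
every robot of $S$.

\section{Connectivity of Boolean solutions}\label{sec:sat}
A \emph{solution} of a CNF formula is a satisfying assignment, and a
\emph{flip} changes the value of one variable. Two solutions $a,b$ are
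\emph{connected}, written $a\sim b$, if a sequence of flips leads from
$a$ to $b$ through solutions only. The following is the one result that
we use without proof~\cite[Section~3.3]{gkmp09}.

\begin{theorem}[Gopalan et al.]\label{thm:gkmp}
  Given a 3-CNF formula $\psi$ and two of its solutions $a,b$, it is
  \pspace-complete to decide whether $a\sim b$.
\end{theorem}

Gopalan et al.\ prove this by encoding a polynomial-space computation.
It asks for no more than the earlier proofs do, since an NCL instance
is such a formula, with a variable for each edge and one or two clauses
for each vertex. We may assume that $a\neq b$ and that no clause
contains both a variable and its negation.

\subsection{Monotone formulas}
A clause is \emph{positive} if none of its variables is negated, and
\emph{negative} if all of them are. A formula is \emph{monotone} if
each of its clauses is positive or negative. We make $\psi$ monotone by
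the standard device of giving every literal its own variable
(compare~\cite[Section~2.2]{abb25}). We also add two variables that
mark the start and the target.

\begin{lemma}\label{lem:monotone}
  From $\psi,a,b$ one can compute in polynomial time a monotone formula
  $\varphi$ in variables $z_1,\ldots,z_n$, and solutions $\alpha,\beta$
  of $\varphi$, such that
  \begin{enumerate}
  \item[(i)] $\alpha$ is the only solution with $z_1=1$, and $\beta$ is
    the only solution with $z_2=1$;
  \item[(ii)] $\alpha\sim\beta$ if and only if $a\sim b$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The variables of $\varphi$ are $z_1$, $z_2$, and a variable $u_\ell$
  for each literal $\ell$ over the variables of $\psi$. The clauses are
  \begin{itemize}
  \item $u_v\vee u_{\neg v}$, for each variable $v$ of $\psi$;
  \item $\bigvee_i\neg u_{\neg\ell_i}$, for each clause
    $\bigvee_i\ell_i$ of $\psi$;
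  \item $\neg z_1\vee\neg u_\ell$, for each $\ell$ that is false
    under $a$;
  \item $\neg z_2\vee\neg u_\ell$, for each $\ell$ that is false
    under $b$.
  \end{itemize}
  Read $u_\ell=1$ as ``$\ell$ is allowed'', and let $Q$ be the set of
  assignments of $\psi$ whose true literals are all allowed. The first
  group of clauses says that $Q$ is a nonempty subcube, and then $Q$
  determines the values $u_\ell$. The second group says that every
  point of $Q$ satisfies $\psi$. The last two say that $z_1=1$ implies
  $Q=\{a\}$ and that $z_2=1$ implies $Q=\{b\}$. As $a\neq b$, there is
  exactly one solution $\alpha$ with $z_1=1$ and exactly one solution
  $\beta$ with $z_2=1$.

  A flip in $\varphi$ replaces $Q$ by a subcube that contains it or is
  contained in it. Subcubes are connected, so $\alpha\sim\beta$ implies
  $a\sim b$. Conversely, if $a\sim b$, start from $\alpha$ and set
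  $z_1=0$. Imitate each flip from $c$ to $c'$ by letting $Q$ pass
  through $\{c\}$, $\{c,c'\}$, $\{c'\}$. Finally set $z_2=1$.
\end{proof}

\subsection{Fractional solutions}
Fix $\varphi$, let $K$ be the number of its clauses, and let
$I_k\subseteq\{1,\ldots,n\}$ index the variables of clause $k$. Given
$z\in[0,1]^n$, an index $j\in I_k$ is a \emph{witness} for clause $k$
if $z_j=1$ and the clause is positive, or $z_j=0$ and the clause is
negative. We call $z$ a \emph{fractional solution} if every clause has
a witness. A \emph{rounding} of $z$ is a point of $\{0,1\}^n$ that
agrees with $z$ wherever $z$ is $0$ or $1$. The next lemma is all that
we need in order to handle simultaneous motion.

\begin{lemma}\label{lem:round}
  Let $z(\tau)$, $\tau\in[0,1]$, be a continuous path of fractional
  solutions. Then all the roundings of $z(0)$ and of $z(1)$ are
  solutions of $\varphi$, and they are connected to one another.
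\end{lemma}
\begin{proof}
  Rounding preserves witnesses. So the roundings of $z(\tau)$ form a
  subcube of solutions, and they lie in one class $\Gamma(\tau)$ of
  $\sim$. If $\tau'$ is close enough to $\tau$, then every coordinate
  that is $0$ or $1$ at $\tau'$ has the same value at $\tau$. Every
  rounding of $z(\tau)$ is then a rounding of $z(\tau')$. Thus $\Gamma$
  is locally constant on $[0,1]$, and hence constant.
\end{proof}

\section{From monotone formulas to multi-robot motion
  planning}\label{sec:proof}
We first build the workspace of $\varphi$ and show that the robots in
it can barely move. We then translate between their motions and
sequences of flips.

\subsection{Shafts and windows}
For $j=1,\ldots,n$, \emph{shaft} $j$ is the rectangle
\[
  (2j-1,\,0)+[-\tq,\tq]\times[-3K-\tq,\,3K+\tq].
\]
The shafts are separated and flanked by $n+1$ walls of thickness
$\hf$, where wall $j$ is centered on the line $x=2j$, for
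$j=0,\ldots,n$.

Each clause cuts one window in each wall. For clause $k$, define
$h_k(0),\ldots,h_k(n)\in\{3k-1,3k\}$ by $h_k(0)=3k$ and the rule
\[
  h_k(j)\neq h_k(j-1)\iff j\in I_k .
\]
If the clause is positive, its \emph{window} in wall $j$ is
\[
  (2j,\,h_k(j))+[-\qt,\qt]\times[-\tq,\qt].
\]
If it is negative, we take the mirror image of this rectangle in the
$x$-axis. Different windows are disjoint. The workspace $\W$ is the
union of the shafts and the windows; see Figure~\ref{fig:clause}. Note
that $\W$ lies in the strip $-\qt\leq x\leq 2n+\qt$, so the windows in
walls $0$ and $n$ are dead ends.

We call the integer points of $\W$ \emph{sites}, and refer to their
coordinates as their \emph{column} and \emph{row}. Each shaft has a
site in each of the rows $-3K,\ldots,3K$, and each window has one site.
Every point of $\W$ is within $L_\infty$-distance $\tq$ of a site. The
number of robots is the number of sites,
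\[
  m=n(6K+1)+(n+1)K .
\]
This completes the construction. A lowered stack of robots in shaft $j$
will stand for $z_j=1$, and a raised one for $z_j=0$. Reflection in the
$x$-axis exchanges these two values, as well as the two kinds of
clauses, so we spell out the arguments for positive clauses only.

\begin{figure}
  \centering
  \begin{tikzpicture}[scale=1.02,font=\footnotesize]
    \fill[gray!55] (-0.6,0.05) rectangle (6.6,3.95);
    \foreach \x in {1,3,5}
      \fill[white] (\x-0.75,0) rectangle (\x+0.75,4);
    \foreach \x/\y in {0/3,2/3,4/2,6/3}
      \fill[white] (\x-0.25,\y-0.75) rectangle (\x+0.25,\y+0.25);
    \foreach \x/\y in {1.25/1.25,1.25/2.25,1.25/3.25,
                       3.25/0.75,2.75/1.75,3.25/2.75,
                       4.75/1.25,4.75/2.25,4.75/3.25}
      \draw[fill=blue!18] (\x-0.5,\y-0.5) rectangle (\x+0.5,\y+0.5);
    \foreach \x/\y/\j in {0.25/2.75/0,2.25/2.75/1,
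                          3.75/1.75/2,5.75/2.75/3}
    {
      \draw[fill=green!25] (\x-0.5,\y-0.5) rectangle (\x+0.5,\y+0.5);
      \node at (\x,\y-0.1) {$p_{\j}$};
    }
    \foreach \x in {1,3,5}
      \foreach \y in {1,2,3}
        \fill (\x,\y) circle (1.2pt);
    \foreach \x/\y in {0/3,2/3,4/2,6/3}
      \fill (\x,\y) circle (1.2pt);
    \draw[red,dashed,thick] (-0.6,2.25) -- (6.6,2.25);
    \node at (1,-0.25) {$z_1=0$};
    \node at (3,-0.25) {$z_2=1$};
    \node at (5,-0.25) {$z_3=0$};
  \end{tikzpicture}
  \caption{The clause $z_2\vee z_3$, for $n=3$. Only the robots in rows
    $3k-2$, $3k-1$, $3k$ are drawn. Obstacles are gray and dots are
    sites. The windows change rows across shafts $2$ and $3$. Shaft $2$
    is lowered, so it has a seam on the dashed line, and the chain from
    $p_0$ to $p_3$ shears there.}
  \label{fig:clause}
\end{figure}

\subsection{Unlabeled motion planning with shafts and windows}
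The first lemma plays the role of the reference centers
of~\cite{abb25,as24}.

\begin{lemma}\label{lem:sites}
  Every free multi-configuration has exactly one configuration in the
  box $p+[-\qt,\qt]^2$ of each site $p$. During a motion, each robot
  stays in its box.
\end{lemma}
\begin{proof}
  Write the center of a robot as $p+(x_p,y_p)$, with $p$ integral and
  $x_p,y_p\in[-\hf,\hf)$. The closure of the robot contains $p$ and
  lies in $\W$, so $p$ is a site. Two robots with the same $p$ would
  overlap. As there are $m$ sites, each belongs to exactly one robot.

  Suppose that $x_p>\qt$ for some $p$, and choose a rightmost such site.
  The point $p+(x_p+\hf,0)$ lies on the boundary of the robot, and so in
  $\W$. The only integer point within $L_\infty$-distance $\tq$ of it
  is $q=p+(1,0)$, which must therefore be a site. By the choice of $p$
  we have $x_q\leq\qt<x_p$, and also $|y_p-y_q|<1$. Hence the robots of
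  $p$ and $q$ overlap, a contradiction. The other three directions are
  symmetric. The last claim holds because the boxes are closed and
  disjoint.
\end{proof}

From now on we name each robot by its site $p$, and call
$(x_p,y_p)\in[-\qt,\qt]^2$ its \emph{offset}. Two robots in adjacent
columns \emph{face} each other if the heights of their centers differ
by less than $1$. In particular they do so if they are in the same row.
Robots whose sites differ by at least $2$ in some coordinate cannot
meet, and robots in the same column always overlap in their horizontal
extents. Consequently, the robots are pairwise disjoint if and only if
\begin{enumerate}
\item[(V)] $y_p\leq y_q$ whenever $q=p+(0,1)$, and
\item[(H)] $x_p\leq x_q$ whenever $q$ is in the next column to the
  right of $p$ and faces $p$.
\end{enumerate}

We read the variables off row $0$. For a free multi-configuration $C$,
define $z(C)\in[0,1]^n$ by
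\[
  z_j(C)=\hf-2\,y_{(2j-1,\,0)} .
\]

\begin{lemma}\label{lem:sound}
  For every free multi-configuration $C$, the point $z(C)$ is a
  fractional solution.
\end{lemma}
\begin{proof}
  Let clause $k$ be positive, and let $p_0,\ldots,p_n$ be the robots in
  its windows, from left to right. Robot $p_j$ covers a unit segment of
  the line $x=2j$, and this segment must fill the height of its window.
  So $y_{p_j}=-\qt$. The two dead ends force $x_{p_0}=\qt$ and
  $x_{p_n}=-\qt$. Hence $x_{p_{j-1}}>x_{p_j}$ for some $j$.

  By (H), no robot of shaft $j$ faces both $p_{j-1}$ and $p_j$. These
  two are therefore in different rows, which means that $j\in I_k$. The
  robot $q=(2j-1,3k-1)$ faces the lower of the two. So it does not face
  the upper one, whose center is at height $3k-\qt$. This gives
  $3k-1+y_q\leq 3k-\tfrac54$, that is, $y_q=-\qt$. By (V), all the
  robots below $q$ in its shaft have vertical offset $-\qt$ as well.
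  Thus $z_j(C)=1$, and $j$ is a witness.
\end{proof}

In the opposite direction, let $z$ be a fractional solution and let $w$
be a choice of one witness $w(k)$ for each clause $k$. We define a
multi-configuration $M(z,w)$ by its offsets.
\begin{itemize}
\item The robots of shaft $j$ have vertical offset $\qt-z_j/2$. Each
  window robot has the vertical offset that fits its window.
\item The \emph{band} of a positive clause $k$ consists of the sites in
  rows $3k-2$, $3k-1$ and $3k$. Let $j=w(k)$. The robots of the band to
  the right of column $2j-1$, and the robot $(2j-1,h_k(j))$, have
  horizontal offset $-\qt$. Negative clauses are treated in mirror
  image.
\item All the remaining horizontal offsets are $+\qt$.
\end{itemize}
The bands are pairwise disjoint and avoid row $0$.

\begin{lemma}\label{lem:complete}
  Each $M(z,w)$ is free. If $\alpha\sim\beta$, then
  $M(\alpha,w)\equiv M(\beta,w')$ for all choices of witnesses $w$ for
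  $\alpha$ and $w'$ for $\beta$.
\end{lemma}
\begin{proof}
  A shaft robot lies in its shaft. A window robot lies in its window and
  the adjacent shafts, because it has the right height, and its
  horizontal offset is $+\qt$ in wall $0$ and $-\qt$ in wall $n$.
  Condition (V) holds with equality.

  We claim that (H) also holds with equality. A facing pair consists of
  a window robot, say of a positive clause $k$, and a robot of an
  adjacent shaft $j$. The center of the former is at height
  $3k-\tfrac54$ or $3k-\qt$, so the latter is in the band of $k$. If
  $j<w(k)$, both horizontal offsets are $+\qt$, and if $j>w(k)$, both
  are $-\qt$. If $j=w(k)$, both vertical offsets are $-\qt$, so the two
  robots are in the same row. Then both horizontal offsets are $+\qt$
  if the window is in wall $j-1$, because $h_k(j-1)\neq h_k(j)$, and
  both are $-\qt$ if it is in wall $j$. Thus $M(z,w)$ is free.

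  It remains to give two kinds of motions.

  \emph{Changing the witnesses.} Interpolate linearly between $M(z,w)$
  and $M(z,w')$. No robot changes height, so the facing pairs stay the
  same, and (V) and (H) continue to hold. The robots in the dead ends do
  not move, so all the robots remain in $\W$.

  \emph{Flipping a variable.} Let the solutions $\gamma,\gamma'$ differ
  only in $z_j$. For any clause, $j$ fails to be a witness under at
  least one of them. The clause then has another witness, which serves
  for both. If $w$ consists of such common witnesses, then
  $M((1-\tau)\gamma+\tau\gamma',w)$, for $\tau\in[0,1]$, is a motion.

  Alternating these two motions along a sequence of flips from $\alpha$
  to $\beta$ proves the lemma.
\end{proof}

We can now prove the theorem of Solovey and Halperin.

\begin{theorem}\label{thm:main}
  For unit-square robots that translate in a planar workspace with
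  polygonal obstacles, each of the problems \mtm, \mts, \mtsr and \sts
  is \pspace-hard.
\end{theorem}
\begin{proof}
  Take $\varphi,\alpha,\beta$ from Lemma~\ref{lem:monotone}. By
  Theorem~\ref{thm:gkmp}, it is \pspace-hard to decide whether
  $\alpha\sim\beta$. Construct $\W$ and $m$ as above, choose any
  witnesses, and put
  \begin{align*}
    S&=M(\alpha,w), & s&=(\tfrac54,-\qt)\in S,\\
    T&=M(\beta,w'), & t&=(\tfrac{13}4,-\qt)\in T.
  \end{align*}
  Here $s$ and $t$ are the lowered positions of the robots $(1,0)$ and
  $(3,0)$. Let $s'$ be the configuration of robot $(3,0)$ in $S$. The
  instances of the four problems are $(S,T)$, $(S,t)$, $(S,s',t)$ and
  $(s,t)$, in this order. They are computable in polynomial time.

  If $\alpha\sim\beta$, then Lemma~\ref{lem:complete} gives a motion
  from $S$ to $T$. By Lemma~\ref{lem:sites} it takes the robot at $s'$
  to $t$. So all four answers are ``yes''.

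  Conversely, a ``yes'' to any of the four provides a motion $C(\tau)$
  with $s\in C(0)$ and $t\in C(1)$. By Lemmas~\ref{lem:sites}
  and~\ref{lem:sound}, $z(C(\tau))$ is a continuous path of fractional
  solutions. It starts with $z_1=1$ and ends with $z_2=1$. By
  Lemma~\ref{lem:round}, some solution with $z_1=1$ is connected to some
  solution with $z_2=1$. By Lemma~\ref{lem:monotone}(i), these solutions
  are $\alpha$ and $\beta$.
\end{proof}

The labeled case follows from the same instances.

\begin{theorem}\label{thm:labeled}
  In the same setting, the labeled problem is \pspace-hard.
\end{theorem}
\begin{proof}
  Assign to each robot of $S$ the configuration of $T$ that lies in the
  same box. By Lemma~\ref{lem:sites}, every motion from $S$ to $T$
  respects this assignment.
\end{proof}

\section{Concluding remarks}
We have obtained the hardness of four unlabeled problems, and of the
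labeled one, from a single workspace that is essentially the incidence
matrix of a formula. The corners of this workspace, and of the robots
in $S$ and $T$, lie on one grid of mesh $\hf$. After scaling, our
instances therefore consist of $2\times2$ squares in a polyomino with
holes. The holes are the pieces of wall between the windows, and it is
they that store the formula. It would be interesting to know whether
the simple-polygon theorem of~\cite{abb25} has a proof of comparable
length.

\begin{thebibliography}{99}
\footnotesize

\bibitem{abb25}
M.~Abrahamsen, K.~Buchin, M.~Buchin, L.~Kleist, M.~L\"offler,
L.~Schlipf, A.~Schulz, and J.~Stade.
Reconfiguration of unit squares and disks: PSPACE-hardness in simple
settings. In \emph{Proc.\ SoCG}, LIPIcs 332, article~1, 2025.
arXiv:2412.21017.

\bibitem{as24}
M.~Abrahamsen and J.~Stade.
Hardness of packing, covering and partitioning simple polygons with
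unit squares. In \emph{Proc.\ FOCS}, 2024. arXiv:2404.09835.

\bibitem{abhs15}
A.~Adler, M.~de~Berg, D.~Halperin, and K.~Solovey.
Efficient multi-robot motion planning for unlabeled discs in simple
polygons. \emph{IEEE Trans.\ Autom.\ Sci.\ Eng.}, 12(4), 2015.
arXiv:1312.1038.

\bibitem{bhkls21}
T.~Brocken, G.~W. van~der Heijden, I.~Kostitsyna, L.~E. Lo-Wong, and
R.~J.~A. Surtel.
Multi-robot motion planning of $k$-colored discs is PSPACE-hard.
In \emph{Proc.\ FUN 2021}, LIPIcs 157.

\bibitem{bcd21}
J.~Brunner, L.~Chung, E.~D. Demaine, D.~Hendrickson, A.~Hesterberg,
A.~Suhl, and A.~Zeff.
$1\times1$ Rush Hour with fixed blocks is PSPACE-complete.
In \emph{Proc.\ FUN 2021}, LIPIcs 157, article~7. arXiv:2003.09914.

\bibitem{gkmp09}
P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou.
The connectivity of Boolean satisfiability: computational and
structural dichotomies. \emph{SIAM J.\ Comput.}, 38(6):2330--2355,
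2009. arXiv:cs/0609072.

\bibitem{hd05}
R.~A. Hearn and E.~D. Demaine.
PSPACE-completeness of sliding-block puzzles and other problems through
the nondeterministic constraint logic model of computation.
\emph{Theoret.\ Comput.\ Sci.}, 343(1--2):72--96, 2005.

\bibitem{hss84}
J.~E. Hopcroft, J.~T. Schwartz, and M.~Sharir.
On the complexity of motion planning for multiple independent objects;
PSPACE-hardness of the ``warehouseman's problem''.
\emph{Int.\ J.\ Robotics Res.}, 3(4):76--88, 1984.

\bibitem{sh16}
K.~Solovey and D.~Halperin.
On the hardness of unlabeled multi-robot motion planning.
\emph{Int.\ J.\ Robotics Res.}, 35(14):1750--1759, 2016.
arXiv:1408.2260.

\bibitem{sy84}
P.~Spirakis and C.~K. Yap.
Strong NP-hardness of moving many discs.
\emph{Inform.\ Process.\ Lett.}, 19(1):55--59, 1984.

\bibitem{zky26}
M.~Zhang, N.~Kamiyama, and K.~Yoshiwatari.
PSPACE-completeness of multi-agent path finding for large agents.
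arXiv:2608.12955, 2026.

\end{thebibliography}

\end{document}
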